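# Sharp limits of conditional sampling for bicausal optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately quadratic bicausal optimal transport can be computed from a simulator. A procedure visits $N$ adaptively chosen histories and draws $B$ successors at each. For Hölder transition kernels, the minimax error is $N^{-1/\kappa_0}+(NB)^{-1/\kappa}$ up to logarithms. The exponents are explicit for every dimension, horizon, memory length and Hölder index. The simulator gives no polynomial advantage over independent paths, and for every Hölder index below one the exponents grow exponentially with the horizon, even for Markov chains. These limits apply to the fitted value iteration of Bayraktar and Han with any function class. Under their Hölder condition, we also find the optimal convergence exponent of their $\chi^2$-constrained problem, whose rate they left open.

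## 1 Introduction

Bicausal optimal transport (OT) compares stochastic processes through couplings that respect the flow of information. Its value solves a backward recursion whose steps are classical OT problems between conditional laws [4]. On scenario trees it can be computed by linear programming or Sinkhorn iterations [13], but the trees grow exponentially with the horizon.

Bayraktar and Han [5] replace the tree by a simulator. At each date, their fitted value iteration (FVI) visits $N$ histories, draws $B$ successors at each, and regresses the empirical OT values on a neural network. Their analysis takes three successive limits: $B\to\infty$, $N\to\infty$, and $C\to\infty$, where the concentrability coefficient $C$ bounds a $\chi^2$-divergence from the independent coupling. They give no lower bounds and leave the rate in $C$ open.

We determine the best possible speed of all three limits. We use the quadratic cost of their experiments and the $\alpha$-Hölder condition on kernels from their approximation theory. Let $d$ be the state dimension and $T$ the horizon.

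Theorem 3.1 gives the minimax error $N^{-1/\kappa_0}+(NB)^{-1/\kappa}$, up to logarithms. Its main content is the lower bound, which allows the simulator to be restarted at arbitrary, adaptively chosen histories. For Markov chains with $d\ge2$ and $T\ge3$, accuracy $\varepsilon$ requires about $\varepsilon^{-d(1+\alpha)/\alpha^{T-1}}$ samples. For path-dependent Lipschitz kernels the exponent is $d(T-1)+\max\{2,(d-1)/2\}$. Theorem 3.5 shows that the $\chi^2$-constraint costs $O(C^{-1/\gamma})$ with $\gamma=d\sum_{k=1}^{T-1}\alpha^{-k}$, and that one fixed Markov chain attains this exponent.

The closest statistical work is that of Backhoff, Bartl, Beiglböck and Wiesel [3]. From $n$ paths, they estimate a law with Lipschitz kernels in adapted Wasserstein distance at rate $n^{-1/(dT)}$ for $d\ge3$, and at rate $n^{-1/(2d)}$ in the Markov case. Smooth densities allow faster rates [1], and iterated moduli of continuity appear in the upper bounds of [7]. Lower bounds for estimating a law from paths do not apply to a scalar value or to a simulator. For the value, the bounds known to us come from static OT [18, 17] and give $(n\ln n)^{-2/d}$ for the quadratic cost. Regularized bicausal values are known to converge [13], and sharp $\chi^2$ rates are known in the static problem [12, 10].

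Section 2 defines the sampling model and Section 3 states the rates. Section 4 constructs the hard instances, and Section 5 concludes. Proofs and the cited auxiliary results are in the Appendix.

### 1.1 Notation and preliminaries

Let $\mathcal X=[0,1]^d$ and $[K]=\{1,\dots,K\}$. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. Separation of points and Hölder constants of functions refer to the maximum norm $\|\cdot\|_\infty$. The Wasserstein distances $W_p$ are Euclidean, TV is total variation, and $\mathrm{OT}_F(P,Q)$ is the optimal transport value for the cost $F$.

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $d,T,q,\alpha,L$ of Assumption 2.1.

### 1.2 Bicausal optimal transport

A model $\mu$ is a sequence of kernels $\mu_t(\cdot\mid x_{1:t})$ on $\mathcal X$, for $t=0,\dots,T-1$. We use the same letter for its path law and suppress the fixed initial state. A coupling $\pi$ of $\mu$ and $\nu$ is bicausal if, given both histories, its next step couples $\mu_t(\cdot\mid x_{1:t})$ and $\nu_t(\cdot\mid y_{1:t})$. Put

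$$J(\pi)=\mathbb E_\pi\sum_{t=1}^T|X_t-Y_t|^2,\qquad V_0(\mu,\nu)=\inf_{\pi\text{ bicausal}}J(\pi).$$

For weakly continuous kernels, the remaining optimal cost satisfies $V_T=0$ and

$$V_t(x_{1:t},y_{1:t})=\mathrm{OT}_{F}\big(\mu_t(\cdot\mid x_{1:t}),\nu_t(\cdot\mid y_{1:t})\big),\tag{1.1}$$

where $F(x,y)=|x-y|^2+V_{t+1}((x_{1:t},x),(y_{1:t},y))$; see [4, Propositions 5.1 and 5.2].

## 2 Conditional sampling

### 2.1 Motivation

A simulator removes the dimension from several nested problems. With finitely many actions, sparse sampling evaluates a control problem at a cost independent of the state space [14]. Multilevel Monte Carlo computes smooth nested expectations of fixed depth at cost $O(\varepsilon^{-2})$ [20, 19], so the inner and outer sample sizes do not multiply.

One might hope to improve FVI in the same way, by spending large batches only at a few well-chosen histories. The model below allows every such refinement.

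### 2.2 Sampling model

**Assumption 2.1.** Fix $d\ge1$, $T\ge2$, a memory length $q\in[T-1]$, $\alpha\in(0,1]$ and $L>0$. For $1\le t<T$ and all histories,

$$W_1\big(\mu_t(\cdot\mid x_{1:t}),\mu_t(\cdot\mid x'_{1:t})\big)\le L\max_{s\in[t],\ s>t-q}\|x_s-x'_s\|_\infty^\alpha .$$

Let $\mathcal M$ be the class of these models. Let $\mathcal M_\infty\subset\mathcal M$ be the class obtained with $W_\infty$ in place of $W_1$. The case $q=T-1$ is the kernel condition of [5, Proposition 4.6] with $p=1$, and $q=1$ is the Markov case.

**Definition 2.2.** A *call* specifies one of the two models, a time $t$ and a history in $\mathcal X^t$. It returns $B$ independent draws from the corresponding kernel. If $B=\infty$, it returns the conditional law itself. The minimax error is

$$\mathcal E(N,B)=\inf_{\widehat V}\sup_{\mu,\nu\in\mathcal M}\mathbb E\,|\widehat V-V_0(\mu,\nu)|,$$

where the infimum is over randomized adaptive procedures making at most $N$ calls.

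FVI with sampling distribution $\mu\otimes\nu$ and $N$ paths per date can be run with $T(T+1)N$ calls. This holds for any choice of network, loss, optimizer and entropic parameter.

## 3 Sample complexity

### 3.1 The minimax error

Put $\alpha_t=\alpha^{T-t}$. For $0\le t<T$, define

$$a_t=\frac{d\min\{t,q\}}{\alpha_t},\qquad b_t=\begin{cases}d/\alpha_{t+1},&t\le T-2,\\ (d-1)/2,&t=T-1.\end{cases}$$

Informally, accuracy $\varepsilon$ requires resolving $\varepsilon^{-a_t}$ histories at time $t$, with $\varepsilon^{-b_t}$ relevant successor locations for each. Set

$$\kappa_0=\max_{t\in[q]}a_t,\qquad \kappa=\max\Big\{\frac{dq}{\alpha}+2,\ \max_{t\in[q]}(a_t+b_t)\Big\},\qquad R(N,B)=N^{-1/\kappa_0}+(NB)^{-1/\kappa}.$$

**Theorem 3.1.** *There are constants $A$ and $N_0$ such that, for all $N\ge N_0$ and $1\le B\le\infty$,*

$$(\ln N)^{-A}R(N,B)\ \lesssim\ \mathcal E(N,B)\ \lesssim\ (\ln N)^{5/2}R(N,B).$$

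*The lower bound holds even if $\nu$ is revealed. Without a simulator, $n$ independent paths of each model suffice for expected error $O(n^{-1/\kappa}(\ln n)^{5/2})$.*

| Kernels | $\kappa_0$ | $\kappa$ |
|---|---|---|
| Lipschitz, Markov, $T\ge3$ | $d$ | $d+\max\{d,2\}$ |
| Lipschitz, $q=T-1$ | $d(T-1)$ | $d(T-1)+\max\{2,(d-1)/2\}$ |
| Hölder, Markov, $T\ge3$, $d\ge2$ | $d/\alpha^{T-1}$ | $d(1+\alpha)/\alpha^{T-1}$ |

The inner and outer sample sizes must therefore multiply. Batches larger than $N^{\kappa/\kappa_0-1}$ bring no polynomial gain. For a fixed total budget, $B=1$ already attains the best exponent, so the order of limits in [5] is not intrinsic to the problem.

The distinction between Lipschitz and Hölder kernels is large. For Markov chains with $d=2$ and $T=10$, we have $\kappa=4$ when $\alpha=1$ and $\kappa=1536$ when $\alpha=1/2$.

In most cases, stronger Wasserstein continuity does not help.

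**Corollary 3.2.** *Suppose $L\ge3dT$. If $d\ge5$, or if $d\ge2$ and $q\le T-2$, then Theorem 3.1 holds with any $W_p$, $1\le p\le\infty$, in Assumption 2.1.*

### 3.2 Error bounds by covering numbers

Let $\mathcal H_t$ consist of the functions $f$ on $\mathcal X$ with $f(0)=0$ and $|f(x)-f(x')|\le\|x-x'\|_\infty^{\alpha_{t+1}}$. For $t=T-1$, require also that $f$ be convex. Write $\|P-P'\|_t=\sup_{f\in\mathcal H_t}|\int f\,d(P-P')|$.

**Lemma 3.3.** *Let $\mu,\nu,\mu',\nu'\in\mathcal M$.*

*(a) The function $V_t$ is $\alpha_t$-Hölder with constant $O(1)$.*

*(b) We have*

$$|V_0(\mu,\nu)-V_0(\mu',\nu')|\lesssim\sum_{t=0}^{T-1}\Big(\mathbb E_\mu\|(\mu_t-\mu'_t)(\cdot\mid X_{1:t})\|_t+\mathbb E_\nu\|(\nu_t-\nu'_t)(\cdot\mid Y_{1:t})\|_t\Big).$$

We estimate differences between kernels at nearby histories. These differences nearly annihilate functions with a small Lipschitz constant, which motivates a weaker notion of covering. Call $f$ and $\tilde f$ *$(u,\lambda)$-close* if

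$$|(f-\tilde f)(x)-(f-\tilde f)(x')|\le u+\lambda\|x-x'\|_\infty\quad\text{for all }x,x'.$$

Let $\mathcal N_t(u,\lambda)$ be the least size of a family containing a $(u,\lambda)$-close function for each member of $\mathcal H_t$.

**Lemma 3.4.** *Let $0<u\le1$ and $\lambda>0$. If $u=1$ or $\lambda\ge u^{1-1/\alpha_{t+1}}$, every $f\in\mathcal H_t$ is $(u,\lambda)$-close to zero. Otherwise,*

$$\ln\mathcal N_t(u,\lambda)\lesssim\begin{cases}u^{-b_t},&t\le T-2,\\ \lambda^{-1}u^{-b_t}\ln(e/u),&t=T-1.\end{cases}$$

The last line replaces the usual exponent $d/2$ for convex functions by $(d-1)/2$. Its proof uses partial Legendre transforms, in the spirit of Zajíček's description of their singular sets [21].

### 3.3 The concentrability coefficient

Let $V_0^C$ be the infimum of $J(\pi)$ over bicausal couplings satisfying

$$\int\Big(\frac{d\pi_{1:t}}{d(\mu_{1:t}\otimes\nu_{1:t})}\Big)^2d(\mu_{1:t}\otimes\nu_{1:t})\le C,\qquad t=1,\dots,T-1.$$

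This is the constrained problem of [5, Section 3.1] with independent sampling. Put $\gamma=d\sum_{t=1}^{T-1}1/\alpha_t$.

**Theorem 3.5.** *The following hold as $C\to\infty$.*

*(a) Uniformly over $\mu,\nu\in\mathcal M$, we have $V_0^C-V_0\lesssim C^{-1/\gamma}$.*

*(b) There is a fixed Markov chain $\mu=\nu\in\mathcal M$ with $V_0^C-V_0\ge C^{-1/\gamma-o(1)}$. If $\alpha=1$, it satisfies $V_0^C-V_0\gtrsim C^{-1/\gamma}$.*

*(c) If $d\ge2$, then $\sup_{\mu,\nu\in\mathcal M_\infty}(V_0^C-V_0)\asymp C^{-1/\gamma}$.*

For $\alpha=1$ the rate is $C^{-1/(d(T-1))}$. The static quadratic rate in dimension $d(T-1)$ corresponds to twice this exponent [12].

The chain in (b) also shows that the exponent $\alpha_t$ in Lemma 3.3 is optimal. The Bellman images in [5, Propositions 4.9 and 4.11] are $\alpha$-Hölder because each network is Lipschitz. For $\alpha<1$ and $1\le t\le T-2$, their Hölder constants must diverge if the networks converge uniformly to this chain's value functions.

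## 4 Hard instances

The construction has three parts. Relays amplify small differences between states. A cancellation makes the running cost of the first $t$ dates independent of the coupling. What remains is a nested matching problem whose difficulty multiplies across levels.

Let $\varepsilon$ be sufficiently small, and put

$$\ell=\ln(1/\varepsilon),\quad \tau=\ell^{-2T-1},\quad \omega=\frac{\min\{L,1\}}{3T\sqrt d},\quad \Gamma=4+3\sqrt{dT}.$$

Define $h_T=\varepsilon$ and $h_s=(h_{s+1}/\omega)^{1/\alpha}$, so that $h_s\asymp\varepsilon^{1/\alpha_s}$. We build the models on $[-1,T\Gamma]^d$. Rescaling to $\mathcal X$ multiplies all costs by a constant and does not increase Hölder constants, so we leave it implicit.

### 4.1 Blocks and relays

A *label* is a pair $v=(k,w)\in[K]\times\{-1,1\}$, and $k$ is its *site*. For $\theta\in[0,1]^K$, let $p_\theta$ be the law under which $k$ is uniform and $w=1$ with probability $\theta_k$. Then

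$$\mathrm{TV}(p_\theta,p_{\theta'})=\|\theta-\theta'\|:=\frac1K\sum_k|\theta_k-\theta'_k|.$$

A *code* of length $K$ assigns a word $\chi_v\in\{0,1\}^K$ to each element of a set. We require that, for $v\ne v'$, each of the four values of $(\chi_v(k),\chi_{v'}(k))$ occur on a fraction $1/4+O(\tau)$ of the coordinates. By Hoeffding's inequality, random words give a code whenever the set has size $\varepsilon^{-O(1)}$ and $K\ge\ell^2/\tau^2$. These conditions hold in every use below.

A *block* at time $s$ consists of laws $P_s(\theta,r)$ and $Q_s(\theta,r)$, indexed by $\theta\in[0,1]^{K_s}$ and $r\in[0,1]$. We use three kinds, all supported in $[-1,2]^d$.

**Grid block** ($s<T$). Take $K_s=\lfloor1/(4h_s)\rfloor^d$ points $z_k\in[0,1]^d$ that are $4h_s$-separated. Both laws are that of $z_k+rwh_se_1$, with $(k,w)\sim p_\theta$. The *marked points* $z_v=z_k+wh_se_1$ are $2h_s$-separated.

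**Filter block** ($s=T$, $d\ge2$). Put $\sigma=\sqrt{\varepsilon/5}$. Take $K_T=\lfloor1/(4\sigma)\rfloor^{d-1}$ points $z_k\in\{0\}\times[0,1]^{d-1}$ that are $4\sigma$-separated. Draw $(k,w)\sim p_\theta$ and an independent uniform type, and output the following point.

| Type | $P_T(\theta,r)$ | $Q_T(\theta,r)$ |
|---|---|---|
| 1 | $z_k-e_1$ | $z_k-w\sigma e_2-r\varepsilon e_1$ |
| 2 | $z_k+w\sigma e_2$ | $z_k+w\sigma e_2$ |
| 3 | $z_k-w\sigma e_2+r\varepsilon e_1$ | $z_k+e_1$ |

**Coin block** ($s=T$). Put $K_T=\lceil\ell^2/\tau^2\rceil$. Both laws are that of $(4k+w)e_1/(4K_T)$, with $(k,w)\sim p_{1/2+r\varepsilon\theta}$.

Fix one terminal block. Put $g=4\varepsilon/15$ for the filter and $g=\varepsilon/(4K_T^2)$ for the coin. In every block, the laws at $r=0$ do not depend on $\theta$. They are $h_s$-Lipschitz in $r$ for $W_1$, and also for $W_\infty$ except in the coin block.

Given $2h_s$-separated centres $\xi_v$ and vectors $\theta_v$, a *switch* at time $s$ is the kernel

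$$\xi\longmapsto\begin{cases}P_{s+1}\big(\theta_v,\,1-\|\xi-\xi_v\|_\infty/h_s\big),&\|\xi-\xi_v\|_\infty<h_s\text{ for some }v,\\ P_{s+1}(\cdot\,,0),&\text{otherwise.}\end{cases}$$

For $\nu$, use $Q$ in place of $P$. The *relay* at time $s$ is the switch with $\xi=x_s$, the marked points as centres, and codewords $\theta_v=\chi_v$ of length $K_{s+1}$.

**Lemma 4.1.** *(a) Every switch is $\alpha$-Hölder with constant $2\omega$ for $W_1$. The same holds for $W_\infty$ unless its block is the coin.*

*(b) Let $1\le s\le T$, and suppose the kernels at times $s,\dots,T-1$ are relays. Uniformly in $\theta,\theta'$,*

$$\mathrm{OT}_{|x-y|^2+V_s}\big(P_s(\theta,1),Q_s(\theta',1)\big)=c_*+2^{s-T}g\big(\|\theta-\theta'\|+O(\tau)\big),\tag{4.1}$$

*where $c_*$ depends only on the terminal block. If $s<T$, then also*

$$V_s(z_v,z_{v'})=c_*+2^{s-T}g\big(\mathbf 1\{v\ne v'\}+O(\tau)\big).\tag{4.2}$$

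### 4.2 Nested matching

Fix $t\in[q]$. Take a $2h_t$-separated set $Z\subset[0,\omega]^d$ of size $K=\lfloor\omega/(2h_t)\rfloor^d$. An *array* of height $i$ is a family $\Theta=(\theta_x)_{x\in Z^i}$ of vectors in $[0,1]^{K_{t+1}}$, viewed as the leaves of a $K$-ary tree.

At height zero, put $\Delta(\theta,\theta')=\|\theta-\theta'\|$. At positive height, let $\Delta(\Theta,\Theta')$ be the OT value between the uniform laws on the children of the two roots, with cost $\Delta$ between subtrees.

For an array of height $t$, define $\mu^\Theta$ as follows. The first $t$ states are independent and uniform on $Z$. The kernel at time $t$ is

$$(1-t\omega^2)\,S^\Theta(\cdot\mid x_{1:t})+\omega^2\sum_{s=1}^t\delta_{\,s\Gamma e_1+\operatorname{pr}(x_s/\omega)}.\tag{4.3}$$

Here $S^\Theta$ is the switch with centres $x\in Z^t$ and vectors $\theta_x$, and $\operatorname{pr}$ projects onto $[0,1]^d$. All later kernels are relays. Define $\nu^{\Theta'}$ in the same way, using $Q$ and the atoms $s\Gamma e_1-\operatorname{pr}(y_s/\omega)$. The opposite signs produce the cancellation.

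A *leaf call* at $x$ returns $B$ draws from $p_{\theta_x}$, or from $p_{1/2+\varepsilon\theta_x}$ if the block at time $t+1$ is the coin. For $B=\infty$ it returns $\theta_x$.

**Proposition 4.2.** *The models $\mu^\Theta$ and $\nu^{\Theta'}$ belong to $\mathcal M$. They belong to $\mathcal M_\infty$ if $L\ge3dT$ and the terminal block is the filter. Each call to $\mu^\Theta$ can be simulated with at most one leaf call. Moreover,*

$$V_0(\mu^\Theta,\nu^{\Theta'})=c'+g'\big(\Delta(\Theta,\Theta')+O(\tau)\big),$$

*where $c'$ and $g'\asymp g$ do not depend on the arrays.*

Put $M=\lfloor\tau^2K\rfloor$. Let $n_0=1/(8\varepsilon^2)$ if the block at time $t+1$ is the coin, and $n_0=K_{t+1}/2$ otherwise.

**Proposition 4.3.** *There are independent random arrays $\Theta^0,\Theta^1,\Theta'$ of height $t$, and numbers $c$ and $\eta\gtrsim\ell^{-2}$, with the following properties as $\varepsilon\to0$.*

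*(a) With probability $1-o(1)$, we have $\Delta(\Theta^j,\Theta')=c+j\eta^{t+1}+O(\tau)$ for $j=0,1$.*

*(b) If a procedure makes fewer than $\lfloor M/2\rfloor^t\max\{1,n_0/B\}$ leaf calls, its output laws under $\Theta^0$ and $\Theta^1$ are within $o(1)$ in TV, uniformly in $B$.*

Each level uses the moment-matching method of [16, 9]. Reductions from total variation estimation to static OT appear in [18]. We combine the levels by a simulation argument of the kind used in query complexity, for example in [6].

## 5 Concluding remarks

Under Hölder continuity alone, no change of function class or sampling rule can beat the exponents of Theorem 3.1. Better guarantees for FVI must use more structure, such as smooth densities or the special form of the Gaussian value functions.

Our estimator establishes statistical sharpness. We do not claim that it is computationally efficient, or that FVI attains its rate. The powers of the logarithms and the dependence of the constants on $T$ are not optimized. For $W_p$-Hölder kernels with $p>1$, we do not determine the exponent outside the cases of Corollary 3.2.

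## Appendix A. Proofs of results in Section 3

**Proof of Lemma 3.3.** For continuous $F$, Kantorovich duality gives

$$\mathrm{OT}_F(P,Q)=\sup_\psi\Big\{\int\psi^FdP+\int\psi\,dQ\Big\},\qquad \psi^F(x)=\min_y\{F(x,y)-\psi(y)\}.$$

The transform $\psi^F$ inherits the Hölder bound of $F$. If $F=|x-y|^2$, it is a difference of two convex $2d$-Lipschitz functions. Hence, if (a) holds at time $t+1$, the cost in (1.1) satisfies

$$|\mathrm{OT}_F(P,Q)-\mathrm{OT}_F(P',Q')|\lesssim\|P-P'\|_t+\|Q-Q'\|_t.\tag{A.1}$$

By Jensen's inequality, $\|P-P'\|_t\le W_1(P,P')^{\alpha_{t+1}}$. Moving the histories by $r\le1$ changes $F$ by $O(r^{\alpha_{t+1}})$, and the marginals by $O(r^{\alpha_t})$ in $\|\cdot\|_t$. Backward induction proves (a).

For (b), let $V_t'$ be the value function of $(\mu',\nu')$. Put

$$D_t^\mu(x_{1:t})=\sum_{s\ge t}\mathbb E_\mu\big[\|(\mu_s-\mu_s')(\cdot\mid X_{1:s})\|_s\,\big|\,x_{1:t}\big],$$

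and define $D_t^\nu$ likewise. Suppose $|V_{t+1}-V'_{t+1}|\lesssim D_{t+1}^\mu+D_{t+1}^\nu$. In (1.1), first replace $V_{t+1}$ by $V'_{t+1}$. The bound has the same integral under every coupling of $\mu_t$ and $\nu_t$. Then replace the marginals using (A.1). This gives $|V_t-V'_t|\lesssim D_t^\mu+D_t^\nu$, and (b) follows by induction. ∎

**Proof of Lemma 3.4.** Write $\beta=\alpha_{t+1}$. The first claim follows because $f$ has oscillation at most one and $r^\beta\le u+u^{1-1/\beta}r$ for $r\ge0$. The bound for $t\le T-2$ follows from Lemma C.1.

Let $t=T-1$, so that $\lambda<1$. Take a grid $S\subset[-1,1]$ containing $\pm1$, with mesh at most $\lambda/(2d)$ and $|S|\lesssim1/\lambda$. For $i\in[d]$ and $p\in S$, put

$$f^{i,p}(x_{-i})=\min_{x_i\in[0,1]}\{f(x)-px_i\},\qquad f^{(i)}(x)=\max_{p\in S}\{px_i+f^{i,p}(x_{-i})\}.$$

Each $f^{i,p}$ is a convex, 1-Lipschitz function of $d-1$ variables, bounded by 2.

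Fix a line in direction $e_i$, and a point where $f$ and $f^{(i)}$ are differentiable along it. As a function of real $p$, the expression $px_i+f^{i,p}(x_{-i})$ is concave and maximal at $p=\partial_if(x)$. Its maximum over $S$ is therefore attained at an adjacent grid point, and that point equals $\partial_if^{(i)}(x)$. Thus $f-f^{(i)}$ is $\lambda/(2d)$-Lipschitz along the line.

Suppose all transforms of $f$ and $\tilde f$ are uniformly within $u/(2d)$. Then so are $f^{(i)}$ and $\tilde f^{(i)}$. An increment of $f-\tilde f$ in direction $e_i$ is at most $u/d+(\lambda/d)|x_i-x_i'|$. Summing over coordinates shows that the functions are $(u,\lambda)$-close.

Now apply Lemma C.1 to each of the $d|S|$ transforms. When $d=1$ the transforms are numbers, and each contributes $O(\ln(e/u))$. ∎

**Proof of Theorem 3.1: upper bounds.** For the simulator, take $\varepsilon$ to be a large constant times $R(N,B)$ and put $n=NB$. If $B=\infty$, first replace it by $\lceil N^{\kappa/\kappa_0}\rceil$. For $n$ paths, take $\varepsilon=n^{-1/\kappa}$. In both cases $n\ge\varepsilon^{-\kappa}$. Put $\ell=\ln(1/\varepsilon)$.

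We have $a_t\le\kappa_0$ and $a_t+b_t\le\kappa$ for all $0\le t<T$. Indeed, both sequences are nonincreasing for $t\ge q$, while $a_0=0$ and $b_0=a_1$.

*Step 1: cells.* Fix $t$ and one model, say $\mu$. Put $D=d\min\{t,q\}$ and $\beta=\alpha_{t+1}$. Partition the $D$ relevant coordinates of the history into dyadic cells of side $2^{-j}$, for

$$0\le j\le j_*=\lceil\alpha_t^{-1}\log_2(1/\varepsilon)\rceil.$$

Write $G_j(x)$ for the cell of the history $x$. There are $O(\varepsilon^{-a_t})$ finest cells, which is at most $N/(2T)$ in the simulator case. Call the centre of each finest cell $\lfloor N/(2T\cdot2^{j_*D})\rfloor$ times. In the path case, use the observed transitions.

Let $n_G$ be the number of successors observed from a cell $G$, and $\widehat P_G$ their empirical law, or $\delta_0$ if there are none. For the simulator, let $P_G$ be their average law. For paths, let it be the law of $X_{t+1}$ given $G$, using any kernel in $G$ if the cell is null. Put $P_{G_{-1}}=\widehat P_{G_{-1}}=\delta_0$.

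Each $P_G$ is a mixture of kernels at histories in $G$. Therefore

$$W_1(P_{G_j(x)},P_{G_{j-1}(x)})\lesssim2^{-j\alpha},\qquad \|P_{G_{j_*}(x)}-\mu_t(\cdot\mid x)\|_t\lesssim\varepsilon.\tag{A.2}$$

Both designs also satisfy

$$\mathbb E\int\frac{\mu(dx)}{1+n_{G_j(x)}}\lesssim\frac{2^{jD}}n.\tag{A.3}$$

For the simulator this is immediate. For paths, sum the binomial bound $\mathbb E(1+n_G)^{-1}\le1/(n\mu(G))$ over cells.

*Step 2: chaining.* Put $\lambda_j=\varepsilon2^{j\alpha}$ and $u_i=2^{-i}$, for $0\le i\le i_*=\lceil\log_2(1/\varepsilon)\rceil$. Call $(i,j)$ *active* if $i\ge1$ and $\lambda_j<u_i^{1-1/\beta}$. For $f\in\mathcal H_t$, choose a $(u_i,\lambda_j)$-close function $f_{ij}$ from the family in Lemma 3.4, taking zero for inactive pairs.

If $\varphi$ is $(u,\lambda)$-close to zero, then $\inf_{x'}\{\varphi(x')+\lambda\|x-x'\|_\infty\}$ is $\lambda$-Lipschitz and lies between $\varphi-u$ and $\varphi$. Hence $f_{ij}-f_{i-1,j}$ is a $2\lambda_j$-Lipschitz function plus a function $g_{ij}^f$ with values in $[0,3u_i]$.

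For inactive pairs, $g_{ij}^f=0$. For active pairs, it ranges over a family of log-size $O(H_{ij})$, where

$$H_{ij}=\ell u_i^{-b_t}\quad(t\le T-2),\qquad H_{ij}=\ell u_i^{-b_t}/\lambda_j\quad(t=T-1).$$

In both cases $H_{ij}\ge\ell$. Define

$$\widehat\Lambda_x(f)=\sum_{(i,j)\text{ active}}\int g_{ij}^f\,d\big(\widehat P_{G_j(x)}-\widehat P_{G_{j-1}(x)}\big).$$

The remainder $f-\sum_ig_{ij}^f$ is an $O(\ell\lambda_j)$-Lipschitz function plus a function bounded by $\varepsilon$. By (A.2), its integral against $P_{G_j}-P_{G_{j-1}}$ is $O(\varepsilon\ell)$.

Apply Hoeffding's inequality, conditionally on $n_G$, and take a union bound. With probability at least $1-\varepsilon$,

$$\Big|\int g_{ij}^f\,d(\widehat P_G-P_G)\Big|\lesssim u_i\sqrt{H_{ij}/(1+n_G)}$$

for all active pairs, functions, cells, times and both models. Now telescope in $j$, using $f(0)=0$ and $n_{G_{j-1}}\ge n_{G_j}$. On this event, for a suitable constant $A_1$,

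$$\sup_{f\in\mathcal H_t}\Big|\widehat\Lambda_x(f)-\int f\,d\mu_t(\cdot\mid x)\Big|\le\zeta_t(x):=A_1\Big(\varepsilon\ell^2+\sum_{(i,j)\text{ active}}u_i\sqrt{\frac{H_{ij}}{1+n_{G_j(x)}}}\Big).\tag{A.4}$$

*Step 3: size of the bound.* We have $2^{jD}=(\lambda_j/\varepsilon)^{D/\alpha}$. For every active pair,

$$u_i^2H_{ij}2^{jD}\le\ell\,u_i^{2-b_t}\big(u_i^{1-1/\beta}/\varepsilon\big)^{D/\alpha}.$$

When $t=T-1$, this uses $\beta=1$, $\lambda_j<1$ and $D/\alpha\ge1$. The right side is monotone in $u_i\in[\varepsilon/2,1]$, so it is at most a constant times

$$\ell\max\{\varepsilon^{-D/\alpha},\varepsilon^{2-a_t-b_t}\}\le\ell\,\varepsilon^{2-\kappa}.$$

By (A.3) and Jensen's inequality, $\mathbb E\int\zeta_t\,d\mu\lesssim\varepsilon\ell^{5/2}$.

*Step 4: the estimator.* Choose $\mu',\nu'\in\mathcal M$ satisfying their respective inequalities (A.4) at all times and histories. Output $V_0(\mu',\nu')$, or zero if there is no such pair. To ensure measurability, round the finitely many empirical means to multiples of $\varepsilon$. This changes only $A_1$ and leaves finitely many outcomes.

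On the good event the true pair is feasible, so $\|(\mu_t-\mu_t')(\cdot\mid x)\|_t\le2\zeta_t(x)$, and likewise for $\nu$. Lemma 3.3 bounds the expected error there by $O(\varepsilon\ell^{5/2})$. The complement contributes at most $dT\varepsilon$. Finally, $\ell\asymp\ln N$ for the simulator and $\ell\asymp\ln n$ for paths. ∎

**Proof of Theorem 3.1: lower bound.** Consider a construction from Section 4 with $K^t\asymp\varepsilon^{-a}$ and $n_0\asymp\varepsilon^{-b}$. Take

$$\varepsilon=(\ln N)^{-A_2}\max\{N^{-1/a},(NB)^{-1/(a+b)}\}.$$

Then $\ell\asymp\ln N$. For a large constant $A_2$ and all large $N$, we have $N<\lfloor M/2\rfloor^t\max\{1,n_0/B\}$.

By Propositions 4.2 and 4.3, every procedure has output laws within $o(1)$ under the two priors, even given $\Theta'$. Since $\tau=o(\eta^{t+1})$, the values lie with probability $1-o(1)$ in two deterministic intervals at distance at least $g'\eta^{t+1}/2$. Under one of the priors, the error is at least half this distance with probability $1/2-o(1)$. Hence $\mathcal E(N,B)\gtrsim\varepsilon\ell^{-O(1)}$.

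Three constructions supply all the required exponents.

1. For $t\le\min\{q,T-2\}$, the block at time $t+1$ is a grid, and $(a,b)=(a_t,b_t)$. End with the filter if $d\ge2$ and with the coin if $d=1$.
2. For $t=q=T-1$ and $d\ge2$, the filter gives $(a,b)=(a_t,b_t)$.
3. Use horizon $q+1$, $t=q$ and the coin, and let both processes equal zero afterwards. This gives $(a,b)=(dq/\alpha,2)$. It also covers $t=q=T-1$ when $d=1$.

Taking the largest of these bounds proves the claim. ∎

**Proof of Corollary 3.2.** Under either hypothesis, $a_q+b_q\ge dq/\alpha+2$, so constructions 1 and 2 suffice. They lie in $\mathcal M_\infty$ by Proposition 4.2. The upper bound holds on the larger class $\mathcal M$. ∎

**Proof of Theorem 3.5.** (a) We use the block approximation of [11] at each date. Put $\varepsilon=(2^{dT}/C)^{1/\gamma}\le1$. For $s<T$, partition $\mathcal X$ into $m_s=\lceil\varepsilon^{-1/\alpha_s}\rceil^d$ equal cubes.

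Given the histories up to $s-1$, measurably select an optimizer $\pi^*$ in (1.1), with marginals $P$ and $Q$. Replace it by

$$\sum_{G,G'}\pi^*(G\times G')\,P(\cdot\mid G)\otimes Q(\cdot\mid G').$$

The marginals are unchanged, and by Lemma 3.3(a) the one-step objective increases by $O(\varepsilon)$. The second moment of the new density under $P\otimes Q$ is

$$\sum_{G,G'}\frac{\pi^*(G\times G')^2}{P(G)Q(G')}\le\sum_{G,G'}\frac{\pi^*(G\times G')}{P(G)}\le m_s,$$

with null cubes omitted. Use an optimizer at the last date. The losses add to $O(\varepsilon)$. The densities multiply, so successive conditioning bounds each required second moment by $\prod_{s<T}m_s\le C$.

(b) By Lemma C.3 and scaling, there is $\Phi:\mathcal X\to[0,\omega]^m$ with

$$\|x-y\|_\infty^\alpha\lesssim\|\Phi(x)-\Phi(y)\|_\infty\le\omega\|x-y\|_\infty^\alpha.$$

Let $\xi$ have the bounded density $1+\frac12\sum_{j\ge1}j^{-2}\cos(2\pi2^jz)$ on $[0,1]$. Let $X_1$ be uniform on $\mathcal X$. Given $X_s=x$, draw $k$ uniformly from $[m]$ and proceed with fresh randomness.

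- If $s\le T-2$, the first coordinate of $X_{s+1}$ is $(2k-2+\xi+\Phi_k(x))/(2m)$. The others are independent and uniform.
- If $s=T-1$, then $X_T=(2k-w)e_1/(2m)$, where $w\in\{0,1\}$ has mean $\Phi_k(x)$.

This chain belongs to $\mathcal M$. Take $\nu=\mu$, so that $V_0=0$. The terminal atoms are separated, which gives $V_{T-1}(x,y)\gtrsim\|x-y\|_\infty^\alpha$.

For $s\le T-2$, different values of $k$ give separated slabs. Given $x\ne y$, choose $k$ maximizing $h=|\Phi_k(x)-\Phi_k(y)|$, and $j\ge1$ with $2^jh\in(1/4,1/2]$. Let $\varphi(z)=\exp(2\pi\mathrm i\,2^j\cdot2mz_1)$ on slab $k$, and zero on the other slabs.

The means of $\varphi$ under the two kernels differ by at least $1/(4mj^2)$. Also $|\varphi(z)-\varphi(z')|\lesssim\min\{1,|z-z'|/h\}$. Hence, for $0<\beta\le1$, every coupling of the kernels satisfies

$$\mathbb E|X_{s+1}-Y_{s+1}|^\beta\gtrsim h^\beta/\ln^2(1/h).$$

Backward induction gives, for every $\vartheta>1$ and with constants depending on $\vartheta$,

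$$V_s(x,y)\gtrsim\|x-y\|_\infty^{\vartheta\alpha_s},\qquad 1\le s<T.\tag{A.5}$$

If $\alpha=1$, use $\varphi(z)=z_1$ on slab $k$ instead. It is Lipschitz on the union of the slabs, and its means differ by $h/(2m^2)$. This gives (A.5) with $\vartheta=1$.

Let $\pi$ be feasible. Since $J(\pi)\ge\mathbb E_\pi V_s$, Markov's inequality shows that, for a large constant $A_3$, the event

$$E=\big\{\|X_s-Y_s\|_\infty\le(A_3J(\pi))^{1/(\vartheta\alpha_s)}\text{ for all }s<T\big\}$$

has $\pi(E)\ge1/2$. The bounded transition densities give $(\mu\otimes\mu)(E)\lesssim J(\pi)^{\gamma/\vartheta}$. By Cauchy–Schwarz, $\pi(E)^2\le C(\mu\otimes\mu)(E)$. Thus $J(\pi)\gtrsim C^{-\vartheta/\gamma}$.

(c) Start both processes from $P_1(\mathbf 1,1)$, use relays throughout, and end with the filter. By Lemma 4.1, the models lie in $\mathcal M_\infty$ and $V_0=c_*+O(\varepsilon\tau)$.

The sites are independent and uniform, so the event $X_{1:T-1}=Y_{1:T-1}$ has $\mu\otimes\nu$-probability at most $\prod_{s<T}K_s^{-1}\asymp\varepsilon^\gamma$. Take $\varepsilon$ to be a small constant times $C^{-1/\gamma}$. By Cauchy–Schwarz, every feasible $\pi$ gives this event probability at most $1/2$. Hence $\pi(X_s\ne Y_s)\ge1/(2T)$ for some $s<T$. Now (4.2) gives $J(\pi)-V_0\ge\mathbb E_\pi V_s-V_0\gtrsim\varepsilon$. ∎

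## Appendix B. Proofs of results in Section 4

**Proof of Lemma 4.1.** (a) Let $r,r'$ be the parameters of the switch at $\xi,\xi'$. If the points lie in different balls, separation gives $r+r'\le\|\xi-\xi'\|_\infty/h_s$, and we pass through the common law at $r=0$. Otherwise we can use one vector $\theta$ for both, and $|r-r'|\le\|\xi-\xi'\|_\infty/h_s$. In either case the distance is at most

$$h_{s+1}\min\{2,\|\xi-\xi'\|_\infty/h_s\}\le2\omega\|\xi-\xi'\|_\infty^\alpha.$$

(b) We first prove (4.1) for $s=T$, with no error term. In the coin block, distinct atoms are at least $1/(2K_T)$ apart, and the TV distance is $\varepsilon\|\theta-\theta'\|$. Moving mass within sites attains the resulting lower bound, with $c_*=0$.

For the filter, consider a coupling with types $i,j$, and put $p=\mathbb P(i\ne j)$. In type order, the first coordinates are $x_1\in(-1,0,\varepsilon)$ and $y_1\in(-\varepsilon,0,1)$. Checking the nine pairs gives

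$$-2x_1y_1\ge-\varepsilon\mathbf 1\{i\ne2\}-\varepsilon\mathbf 1\{j\ne2\}+\varepsilon\mathbf 1\{i\ne j\},$$

with equality when $i=j$. The first coordinate therefore costs at least $\frac23(1-\varepsilon)^2+\varepsilon p$.

The other coordinates cost at least $\sigma^2$ when $i=j\ne2$, an event of probability at least $2/3-p$. They cost at least $4\sigma^2$ when $i=j=2$ and the labels differ, an event of probability at least $\|\theta-\theta'\|/3-p$. The total is at least

$$\tfrac23(1-\varepsilon)^2+\tfrac23\sigma^2+\tfrac43\sigma^2\|\theta-\theta'\|+(\varepsilon-5\sigma^2)p.$$

The last term vanishes. Matching types and sites, and coupling the signs maximally, gives equality. This proves (4.1) at $T$.

Suppose (4.1) holds at $s+1$. Distinct codewords are at distance $1/2+O(\tau)$, so (4.2) holds at $s$. Dropping the running cost gives the lower bound in (4.1) at $s$. For the upper bound, match the sites and couple the signs maximally. The running cost is then at most $4h_s^2=O(\varepsilon^2)=O(g\tau)$. ∎

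**Proof of Proposition 4.2.** Couple (4.3) component by component. Its Hölder constant is at most $2\omega+T\sqrt d\,\omega\le L$ for $W_1$. Without the coin, it is at most $\sqrt d/\omega$ for $W_\infty$, which equals $3dT$ when $L\ge1$. This kernel uses $t\le q$ past states. The relays use one and are covered by Lemma 4.1(a).

Only the kernel at time $t$ depends on $\Theta$, and each history involves at most one known leaf. A draw from its block is a randomized function of a draw from that leaf. For the coin, keep the sign with probability $r$ and otherwise replace it by a fair sign.

Fix $x,y\in Z^t$. The two kernels give equal masses to the clusters $s\Gamma e_1+[-1,2]^d$, $s=0,\dots,t$. Including continuation, the cost is at most $9dT$ within a cluster and at least $(\Gamma-3)^2>9dT$ across clusters. Any mass crossing clusters can be rematched within them at lower cost. The transport problem therefore splits by cluster.

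Cluster zero is evaluated by (4.1). Cluster $s\ge1$ contributes $|x_s+y_s|^2$ plus a constant, because its points are away from all relay centres. With $g'=(1-t\omega^2)2^{t+1-T}g$, the parallelogram identity gives

$$\sum_{s\le t}|x_s-y_s|^2+V_t(x,y)=2\sum_{s\le t}(|x_s|^2+|y_s|^2)+\text{const}+g'\big(\|\theta_x-\theta'_y\|+O(\tau)\big).$$

The first sum on the right has the same expectation under all couplings. Minimizing the rest over the first $t$ steps is the recursion defining $\Delta$. ∎

**Proof of Proposition 4.3.** Take $\rho_0,\rho_1$ from Lemma C.2 with $m_*=\lceil\ell^2\rceil$ matching moments. Let $\bar u$ be their common mean, and put

$$\phi_j=\int|u-\tfrac12|\,d\rho_j,\qquad \eta=(\phi_0-\phi_1)/4\gtrsim\ell^{-2}.$$

*Step 1: the priors.* Every node has a label in $[M]\times\{-1,1\}$. Fix a code of length $M$ for internal nodes and one of length $K_{t+1}$ for leaves.

In a *hidden tree*, a node with label $v$ draws a vector $U$ with independent coordinates $U_k\sim\rho_{\chi_v(k)}$. In a *reference tree*, it uses $U=\chi_v/2$. In both, a leaf stores $U$, while an internal node gives its $K$ children independent labels from $p_U$. Given their labels, the subtrees are independent.

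Fix distinct labels $v_0,v_1$. Let $\Theta^j$ come from a hidden tree with root label $v_j$, and $\Theta'$ from a reference tree with root label $v_0$.

*Step 2: separation.* For a hidden node with label $v$, and any label $v'$, the code property and Hoeffding's inequality give

$$\|U-\chi_{v'}/2\|=\tfrac12(\bar u+\phi_1)+\eta\mathbf 1\{v\ne v'\}+O(\tau),\tag{B.1}$$

except with probability $2e^{-2\ell^2}$.

At an internal node of either tree, the empirical law of the children's labels has expected TV distance at most $\sqrt{M/K}\le\tau$ from $p_U$. By McDiarmid's inequality, the distance exceeds $2\tau$ with probability at most $e^{-2K\tau^2}$. There are $\varepsilon^{-O(1)}$ nodes and labels, so all these estimates hold together with probability $1-o(1)$.

On this event, we claim that hidden and reference subtrees of height $i$, with root labels $v$ and $v'$, satisfy

$$\Delta=c_i+\eta^{i+1}\mathbf 1\{v\ne v'\}+O(\tau)$$

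for a deterministic $c_i$. At height zero this is (B.1). Suppose it holds at height $i$. Up to $O(\tau)$, the value at height $i+1$ is $c_i$ plus $\eta^{i+1}$ times the TV distance between the two empirical label laws. That distance is $\|U-\chi_{v'}/2\|+O(\tau)$, so (B.1) completes the induction. This proves (a).

*Step 3: one node.* Let a hidden node have a vector $U$ of length $K'$, and take $n\le K'/2$ draws from $p_U$. If no site appears more than $m_*$ times, then by moment matching the law of the signs given the sites does not depend on the node's label. For any two labels, the TV distance is therefore at most

$$K'\binom n{m_*+1}(K')^{-m_*-1}\le K'2^{-m_*}.\tag{B.2}$$

For the coin, reveal $n=\lfloor1/(8\varepsilon^2)\rfloor$ signs at every site. At site $k$, their density relative to fair signs is $\mathbb E\prod_{i\le n}(1+2\varepsilon U_kw_i)$. The squared $L^2$ distance between the densities for $\rho_0$ and $\rho_1$ is at most

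$$\sum_{j>m_*}\binom nj(2\varepsilon)^{2j}\le2^{-m_*}.$$

Over all sites, the TV distance is at most $K_{t+1}2^{-m_*/2}$.

*Step 4: composition.* Call height $i$ *$(m,\delta)$-hiding* if every procedure making fewer than $m$ leaf calls to a hidden tree of that height has output laws within $\delta$ for any two root labels. By Step 3, height zero is hiding with

$$m=\max\{1,\lceil n_0/B\rceil\},\qquad \delta=K_{t+1}2^{-m_*/2}.$$

We show that if height $i$ is $(m,\delta)$-hiding, then height $i+1$ is

$$\big(m\lfloor M/2\rfloor,\ 2K\delta+M2^{-m_*}\big)\text{-hiding}.\tag{B.3}$$

Give each child of the root a *lazy oracle*. It answers its first $m-1$ calls from an independent hidden tree with root label $v_0$. At the $m$th call it reads the child's true label $v$. It then redraws its tree from the prior for $v$, conditioned on the answers already given. If these answers have probability zero, it uses the unconditioned prior. All answers take finitely many values, so this is well defined.

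Condition on the children's labels, and replace their true oracles by lazy ones, one at a time. During one replacement, the procedure and the other oracles form a single randomized procedure calling this child. Consider its random seed together with the answers received before the $m$th call. By hypothesis, their laws under the two oracles are within $\delta$.

From that point the two experiments have the same transition kernel, since the posterior of the true tree depends only on the calls and answers. Each replacement thus changes the output law by at most $\delta$, and all of them by at most $K\delta$.

With lazy oracles, fewer than $m\lfloor M/2\rfloor$ calls read at most $M/2$ labels. Given the root's vector $U$, these are independent draws from $p_U$, however the children are selected. By (B.2), the lazy experiments for two root labels differ by at most $M2^{-m_*}$. The triangle inequality proves (B.3).

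After $t$ applications, the TV bound is $\varepsilon^{-O(1)}2^{-\ell^2/2}=o(1)$, and the call threshold is at least the one stated in (b). ∎

## Appendix C. Auxiliary results

**Lemma C.1** ([15, 8]). *Let $m\ge1$, $0<\beta\le1$ and $0<u\le1$. The functions on $[0,1]^m$ that are bounded by 2 and $\beta$-Hölder with constant 1 have a uniform $u$-net of log-size $O(u^{-m/\beta})$. The convex, 1-Lipschitz functions bounded by 2 have one of log-size $O(u^{-m/2})$. The constants depend only on $m$ and $\beta$.*

**Lemma C.2** ([16], [9, Lemma 1]). *There is an absolute $c>0$ such that, for each $m\ge1$, there are finitely supported probability measures $\rho_0,\rho_1$ on $[0,1]$ with equal moments up to order $m$ and $\int|u-\frac12|\,d(\rho_0-\rho_1)\ge c/m$.*

This is the dual form of Bernstein's theorem on polynomial approximation of the absolute value. Finite support follows from Carathéodory's theorem.

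**Lemma C.3** ([2]). *For $0<\alpha\le1$, there are $m=m(d,\alpha)$ and $\Phi:[0,1]^d\to\mathbb R^m$ with $\|\Phi(x)-\Phi(y)\|_\infty\asymp\|x-y\|_\infty^\alpha$.*
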